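# Non-parametric Multivariate Regression under Missing Data with an Unknown Propensity Score: the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse-weighted kernel regression estimators require the probability $\psi(T)$ that the response $T$ is observed. We ask how much accuracy is lost when $\psi$ is unknown. We consider $T=p(X)+\varepsilon$, where $p$ is $s$-Hölder and $X$ is always observed, with a density bounded above and below on $[0,1]^d$. The error is independent of $X$. Its density is unknown, and is smooth and strongly log-concave on an interval around its mode. The propensity score is only assumed measurable and bounded below on an interval. Both intervals are a few times wider than the range allowed for $p$. We prove that the minimax Mean Weighted Integrated Squared Error ($MWISE$) for the centered function $p-\int p$ has the exact order
$$n^{-2s/(4s+1)}+n^{-2s/(2s+d)}.$$
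The complete-data rate is therefore attainable if and only if $d\ge 2s+1$. Below this dimension, the optimal rate does not depend on $d$.

**Keywords** regression function estimation, nonignorable missing data, propensity score, minimax rate, isoperimetric inequality.

**AMS 2010 subject classifications** 62G08, 62G20, 62C20.

## 1. Introduction

In experiments on written word production, a reaction time may be lost because of its own value, for instance when a slow trial is discarded. Motivated by such data, Slama, Slaoui, Le Du and Perret [8] weight each observed response by the inverse of the propensity score $\mathbb P[\delta=1|T]$. For twice differentiable functions, their recursive estimator and the Nadaraya-Watson estimator both have an $MWISE$ of order $n^{-4/(d+4)}$. Their theory treats the score as known, whereas their application has to estimate it. Since the argument of the score is the variable that goes missing, it is natural to ask for which numbers of covariates this rate survives.

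Selection through the response was studied in [11] for parametric regression models and in [6] for normal models with a parametric score. Non-parametric identification was obtained in [4]. The work closest to ours is [2], which derives rates for two-step estimators of the regression function. Those results rest on completeness-type conditions, which require $X$ to be informative about $T$.

More recently, [5] treated linear regression with standard Gaussian errors and an unknown truncation set. The effect of a weakly informative covariate under a logistic score was examined in [3], and [9] obtained minimax bounds in a Gaussian probit selection model.

Here the regression function, the error density and the score are all non-parametric, and the effect of $X$ may be arbitrarily weak. We determine the minimax order of the $MWISE$ for all $s$ and $d$, with no logarithmic gap. We have not found the resulting critical dimension in the literature.

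### Presentation of the method

We observe independent copies of $(X,\delta,Y)$, where
$$T=p(X)+\varepsilon,\qquad \mathbb P[\delta=1|X,T]=\psi(T),\qquad Y=\delta T.$$
Let $g$ denote the density of $\varepsilon$. Where $p=u$, the observed responses have the sub-density $\psi(t)g(t-u)$. The curves belonging to two nearby levels $u_1,u_2$ cross close to the mode of $g$ plus $(u_1+u_2)/2$, whatever $\psi$ may be. Three levels give three crossings, from which the levels can be recovered up to a common constant. We use this to recalibrate the complete-case regression.

The hardest functions are nearly two-valued. If the two values differ by $\eta$, a third level may be available only in a layer of volume $\eta^{1/s}$. The information in this layer is of order $n\eta^{4+1/s}$, which explains the exponent $4s+1$.

The layer must also be found. When $d\ge2s+1$, thresholding a pilot estimator can select many more false cells than true ones. We overcome this by showing that a sufficiently large part of any such layer has a short description as a dyadic tree.

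## 2. Notations and assumptions

Fix $d\ge1$, $s>0$ and $L\ge20$. Let $\mathcal X=[0,1]^d$ and let $k$ be the largest integer smaller than $s$. We write $\|p\|_s\le L$ if the derivatives of $p$ up to order $k$ are bounded by $L$, and those of order $k$ are $(s-k)$-Hölder with constant $L$. The volume of $E\subset\mathcal X$ is $|E|$.

**Assumptions:**

$(A_1)$ $X$ takes its values in $\mathcal X$ and has a density $f$ with $L^{-1}\le f\le L$.

$(A_2)$ $\varepsilon$ is independent of $X$, $|p|\le1$ and $\|p\|_s\le L$.

$(A_3)$ On $[-4,4]$, the function $\ell=\log g$ is of class $C^{k+3}$, with $|\ell^{(j)}|\le L$ for $0\le j\le k+3$, $\ell'(0)=0$ and $\ell''\le-L^{-1}$.

$(A_4)$ $\psi:\mathbb R\to[0,1]$ is measurable and $\psi\ge L^{-1}$ on $[-3,3]$.

Let $\mathcal P$ be the class of models $(f,p,g,\psi)$ satisfying these assumptions. The error is centered at its mode, so $p$ differs from $\mathbb E[T|X=\cdot]$ by a constant whenever the latter exists. This constant cannot be estimated uniformly over $\mathcal P$ (Remark 1). With the weight used in [8], we therefore set
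$$p^\circ=p-\int_{\mathcal X}p,\qquad MWISE[\widehat p\,]=\mathbb E\int_{\mathcal X}(\widehat p-p^\circ)^2f^3 .$$

Positive constants $c,C,c_0,\dots$ depend only on $(s,d,L)$, and $n$ is assumed large in terms of $(s,d,L)$. Put
$$r=\max\{n^{-s/(4s+1)},\,n^{-s/(2s+d)}\},\qquad h=2^{-J}\in\left(r^{1/s}/2,\ r^{1/s}\right].$$
Then $J$ is of order $\log n$, and
$$h^s\le r,\qquad nh^dr^2\ge c,\qquad nhr^4\ge c.\tag{1}$$

**Definition 1**
The *cells* are the dyadic cubes of side $h$ that partition $\mathcal X$. Two cells are *adjacent* if they share a face. For $E\subset\mathcal X$, we denote by $\tau(E)$ the number of dyadic cubes of sides $1,1/2,\dots,h$ that meet $E$.

Let $R=\delta\mathbb 1_{\{|Y|\le3\}}$. The trimmed complete-case regression function is
$$v(x)=\mathbb E[Y|X=x,R=1]=\phi(p(x)),\qquad \phi(u)=\frac{\int_{-3}^3t\,\psi(t)g(t-u)dt}{\int_{-3}^3\psi(t)g(t-u)dt}.$$

**Lemma 1**
Let $(A_1)$–$(A_4)$ hold.

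1. We have $\|v\|_s\le C$ and $p=G(v)$, where $G:\mathbb R\to\mathbb R$ extends $\phi^{-1}$, $c\le G'\le C_0$, and $G'$ is $C$-Lipschitz.
2. Let $B\subset\mathcal X$ be a cube of side $H$, let $y\in\mathbb R$, and let $\omega\ge\max\{H^s,\sup_B|v-y|\}$. Then $|v(x)-v(x')|\le C\omega(|x-x'|/H)^{s\wedge1}$ on $B$.
3. For adjacent cells $Q,Q'$ and any $y$, we have $\sup_Q|v-y|\le C(\sup_{Q'}|v-y|+r)$.

*Proof*
For $|u|\le1$, the density proportional to $\psi(t)g(t-u)$ on $[-3,3]$ is bounded above and below. Under this density,
$$\phi'(u)=Cov\big(T,-\ell'(T-u)\big)\ge L^{-1}Var[T]\ge c.$$
The derivatives of $\phi$ up to order $k+3$ are bounded. Extending $\phi^{-1}$ by its tangent lines at the endpoints gives the first claim.

The second claim is immediate for $s\le1$. For $s>1$, the Taylor polynomial $P$ of $v$ at $x\in B$ satisfies $\sup_B|P-y|\le C\omega$. Equivalence of norms on polynomials of degree at most $k$ gives $|\nabla v(x)|=|\nabla P(x)|\le C\omega/H$.

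Finally, one Taylor polynomial approximates $v$ within $Cr$ on $Q\cup Q'$, and the supremum norms of a polynomial on $Q$ and $Q'$ are comparable. □

The next lemma finds a large part of a boundary that is cheap to describe. Its first step uses the cycle argument of [12].

**Lemma 2**
Let $\mathcal A$ be a union of cells with $\min\{|\mathcal A|,1-|\mathcal A|\}\ge\pi>0$. There is a union $U$ of cells, each outside $\mathcal A$ and adjacent to a cell of $\mathcal A$, such that
$$|U|\ge c\pi h,\qquad \frac{\tau(U)}{n|U|}\le Cr^2\log(e/\pi).$$

*Proof*
If $d=1$, a single such cell suffices, since $(J+1)/(nh)\le Cr^4\log n$ by (1).

Let $d\ge2$, and consider the grid graph of adjacent cells. Call an edge *cut* if exactly one of its ends is in $\mathcal A$. Link two cut edges if they lie on a common elementary 4-cycle. Let $\Gamma$ be a connected component for this relation, with $\#\Gamma$ edges.

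Keep the increments of $\mathbb 1_{\mathcal A}$ along the edges of $\Gamma$ and set all other increments to zero. The result sums to zero around each elementary 4-cycle, since $\Gamma$ contains all the cut edges of that cycle or none. These cycles generate all cycles of the grid. Hence the retained increments are those of an integer-valued function $e_\Gamma$, and $\mathbb 1_{\mathcal A}-\sum_\Gamma e_\Gamma$ is constant.

Let $d'=d/(d-1)\le2$. The Sobolev–Poincaré inequality on a cube [1, Chapter 3] bounds the $L^{d'}$ distance between a function and its mean by $C$ times its total variation. We apply it to $e_\Gamma$ and replace the mean by the nearest integer $c_\Gamma$, at the cost of a factor 2. This gives
$$\Big(\sum_Q|e_\Gamma(Q)-c_\Gamma|^{d'}\Big)^{1/d'}\le C\,\#\Gamma .$$
Integrality and Hölder's inequality give, respectively, the two bounds in
$$\sum_Q|e_\Gamma(Q)-c_\Gamma|\le C\,\#\Gamma\,\min\{\#\Gamma,\,2^J\}.$$

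Assign to $\Gamma$ the class $\min\{\lfloor\log_2\#\Gamma\rfloor,J\}$, and let $S_i$ be the total number of edges in components of class $i$. Since $\sum_Q|\mathbb 1_{\mathcal A}(Q)-t|\ge\pi h^{-d}$ for every constant $t$, we get $\sum_{i=0}^J2^iS_i\ge c\pi h^{-d}$. As $\sum_{i=0}^J2^i(4^{-i}+h)\le4$, some $i$ satisfies
$$S_i\ge c\pi h^{-d}(4^{-i}+h).\tag{2}$$
Let $U$ be the union of the ends outside $\mathcal A$ of the edges of class $i$. Then $|U|\ge h^dS_i/(2d)\ge c\pi h$.

A component of class $i$ has at least $2^i$ edges, and it can be traversed by a walk of at most $2\#\Gamma$ linked edges. Cutting these walks into pieces of $2^j$ steps shows that $U$ meets at most $CS_i2^{-j}$ dyadic cubes of side $2^jh$, for $j\le i$. For $j>i$, it meets at most $\min\{CS_i2^{-i},h^{-d}2^{-j}\}$ of them. With $j_1=\lceil3i+\log_2(1/\pi)\rceil$, it follows from (2) that
$$\tau(U)\le CS_i+Cj_1S_i2^{-i}+h^{-d}2^{-j_1}\le CS_i\log(e/\pi).$$
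We conclude by $S_i\le 2d\,h^{-d}|U|$ and (1). □

## 3. Main results

Assumptions $(A_1)$–$(A_4)$ hold throughout Sections 3.1–3.4. For the upper bound we use two independent samples of size $n$, which affects only the constants. Expectation over the second sample is denoted by $\mathbb E_2$.

### 3.1. Error of the pilot estimator $\widehat v$

On each cell, fit a polynomial of degree at most $k$ by least squares to the first-sample observations with $R=1$, taking zero if the fit is not unique. Truncate the result to $[-3,3]$ and call it $\widehat v$. The counting argument below is familiar from dyadic decision trees [7].

**Proposition 1**
There is an event $\Omega_n$, determined by the first sample and of probability at least $1-2/n$, on which every Borel set $E\subset\mathcal X$ satisfies
$$\int_E(\widehat v-v)^2\le C\left(r^2|E|+\frac{\tau(E)}n\right),\tag{3}$$
and on which
$$\|\widehat v-v\|_2\le Cr,\qquad\|\widehat v-v\|_\infty\le Cr\sqrt{\log n}.\tag{4}$$

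*Proof*
Let $\Phi_Q$ be the vector of monomials of degree at most $k$ in the rescaled coordinates of $Q$, extended by zero outside $Q$. We have $\mathbb P[R=1|X]\ge c$, and $nh^d$ exceeds a positive power of $n$. By Bernstein's inequality, with probability at least $1-1/n$, every cell contains at most $Cnh^d$ observations and every matrix $\sum_iR_i\Phi_Q(X_i)\Phi_Q(X_i)^\top$ has smallest eigenvalue at least $cnh^d$.

Condition on such values of $(X_i,R_i)_{i\le n}$. Comparison with a Taylor polynomial gives
$$\sup_Q|\widehat v-v|\le C\left(r+\frac{|Z_Q|}{\sqrt{nh^d}}\right),\qquad Z_Q=\frac1{\sqrt{nh^d}}\sum_iR_i\Phi_Q(X_i)\big(Y_i-v(X_i)\big).$$
The $Z_Q$ are conditionally independent, and $\mathbb E e^{c|Z_Q|^2}\le e$ by Hoeffding's inequality.

A union $U$ of cells with $\tau(U)=t$ contains at most $t$ cells. It is determined by listing, for each of the $t$ cubes meeting it, which children meet it. There are thus at most $2^{2^dt}$ such unions. For each of them,
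$$\mathbb P\Big[\sum_{Q\subset U}|Z_Q|^2>C't\Big]\le e^{t-cC't}.$$
A non-empty union has $t\ge J+1\ge c\log n$. Hence, for $C'$ large, $\sum_{Q\subset U}|Z_Q|^2\le C'\tau(U)$ for all $U$, with probability at least $1-1/n$.

Taking the cells that meet $E$ gives (3). Taking all cells, or a single cell, gives (4) by (1). □

### 3.2. Estimation of $G$ and $G'$ from three sets

**Definition 2**
A *triple* consists of Borel sets $E_1,E_2,E_3\subset\mathcal X$ and levels $y_1,y_2,y_3\in[-4,4]$ such that
$$\gamma:=\min_{i\ne j}|y_i-y_j|\in(0,1],\qquad\max_{i,j}|y_i-y_j|\le16\gamma .$$
Its *size* is $N=n\min_i|E_i|$.

To each triple we attach two statistics $\widehat\alpha,\widehat\beta$ of the second sample. If $N<1$, both are zero.

Otherwise, cut $[-3,3]$ into $\lceil\sqrt N\rceil$ equal bins, and let $I(t)$ be the bin containing $t$. Let $M_i$ count the observations with $X\in E_i$, whether or not the response is missing. Let $M_i(I)$ count those that also have $\delta=1$ and $Y\in I$. With $\chi(t)=(1-|t|)_+$, put
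$$\widehat F_i(z)=\int\chi(z-t)\log\frac{M_i(I(t))+1}{M_i+1}\,dt,\qquad z\in[-2,2].$$
Let $\widehat z_{ij}$ be the smallest minimizer of $|\widehat F_i-\widehat F_j|$. Let $\overline Y_i$ be the mean of the responses with $X\in E_i$ and $R=1$, or zero if there are none. We define
$$\widehat\beta=\left[\frac{2(\widehat z_{23}-\widehat z_{13})}{\overline Y_2-\overline Y_1}\right]_0^{C_0},\qquad\widehat\alpha=\widehat z_{12}+\widehat z_{13}-\widehat z_{23}+\widehat\beta\,(y_1-\overline Y_1).$$
The brackets denote truncation to $[0,C_0]$, and $\widehat\beta=0$ if the denominator vanishes. Both statistics are bounded by a constant.

**Proposition 2**
There is $z_0\in[-1,1]$, depending only on $g$, with the following property. Consider a triple independent of the second sample, with $\int_{E_i}(v-y_i)^2\le\theta^2|E_i|$ for $i=1,2,3$, and put
$$\rho=\gamma+\gamma^{-2}\big(\theta^2+N^{-1/2}\big).$$
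Then $\mathbb E_2(\widehat\beta-G'(y_1))^2\le C\rho^2$. If $\theta\le c_0\gamma$, then also $\mathbb E_2(\widehat\alpha-z_0-G(y_1))^2\le C\gamma^2\rho^2$.

*Proof*
By boundedness, we may assume $N\ge1$ and $\theta\le c_0\gamma$. We write $O_2(t)$ for a random variable whose root mean square is at most $Ct$.

Let $u_i=\mathbb E[p(X)|X\in E_i]$. By $(A_1)$ and Lemma 1,
$$|u_i-G(y_i)|\le C\theta,\qquad|\phi(u_i)-y_i|\le C\theta,\qquad Var[p(X)|X\in E_i]\le C\theta^2.$$
For $c_0$ small, it follows that $c\gamma\le|u_i-u_j|\le C\gamma$ for $i\ne j$. A Taylor expansion around $u_i$ also gives
$$\mathbb E[g(t-p(X))|X\in E_i]=g(t-u_i)\big(1+O(\theta^2)\big),\qquad|t|\le3.\tag{5}$$
In particular, $\overline Y_i=\phi(u_i)+O_2(\theta^2+N^{-1/2})=\phi(u_i)+O_2(\gamma\rho)$.

*Expansion of $\widehat F_i$.* If $M$ is binomial with mean $\lambda\ge c$, then
$$\log(M+1)=\log\lambda+\frac{M-\lambda}\lambda+O_2(\lambda^{-1}).\tag{6}$$
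Indeed, $w=(M+1)/\lambda$ satisfies $0\le w-1-\log w\le(w-1)^2/w$. We have $\mathbb E(w-1)^8\le C\lambda^{-4}$. We also have $\mathbb Ew^{-4}\le24$, because $\mathbb E\prod_{j=1}^4(M+j)^{-1}\le\lambda^{-4}$. The Cauchy–Schwarz inequality then gives (6).

The bins have width $b\in[3N^{-1/2},6N^{-1/2}]$, so $\lambda_i(I):=\mathbb E_2M_i(I)\ge cNb\ge c\sqrt N$. By (5),
$$\log\frac{\lambda_i(I(t))}{\mathbb E_2M_i}=\log\int_{I(t)}\psi+\ell(t-u_i)+O(\theta^2+b).$$

Apply (6) to all the counts. The remainders and the fluctuation of $\log(M_i+1)$ contribute to $\widehat F_i$ a function whose supremum norm is $O_2(N^{-1/2})$. The linear terms of the bin counts contribute
$$Z(z)=\sum_I\chi_I(z)\frac{M_i(I)-\lambda_i(I)}{\lambda_i(I)},\qquad\chi_I(z)=\int_I\chi(z-t)dt .$$
The bins are disjoint and $|\chi_I|,|\chi_I'|\le b$. Hence $Z(z)$ and $Z'(z)$ have variance at most $\sum_Ib^2/\lambda_i(I)\le C/N$. Since $\sup Z^2\le C\int_{-2}^2(Z^2+Z'^2)$, we obtain
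$$\widehat F_i(z)=\Psi(z)+\Lambda(z-u_i)+\xi_i(z),\qquad\|\xi_i\|_\infty=O_2(\theta^2+N^{-1/2}).$$
Here $\Lambda=\chi*\ell$ on $[-3,3]$. The term $\Psi$ comes from $\log\int_{I(t)}\psi$ and does not depend on $i$.

*Crossing points.* By $(A_3)$, $\Lambda''\le-L^{-1}$, $|\Lambda'''|\le L$, and $\Lambda'$ vanishes at a point $z_0\in[-1,1]$. The function $D(z)=\Lambda(z-u_i)-\Lambda(z-u_j)$ is thus monotone on $[-2,2]$, with $|D'|\ge c\gamma$.

At $z^*=z_0+(u_i+u_j)/2\in[-2,2]$, a Taylor expansion of $\Lambda$ around $z_0$ gives $|D(z^*)|\le C\gamma^3$. The definition of $\widehat z_{ij}$ gives $|D(\widehat z_{ij})|\le|D(z^*)|+2\|\xi_i-\xi_j\|_\infty$. Consequently,
$$\widehat z_{ij}=z_0+\frac{u_i+u_j}2+O_2(\gamma\rho).$$

*Slope and value.* If $a_1/a_2\in[0,C_0]$, then
$$\left|[\widehat a_1/\widehat a_2]_0^{C_0}-a_1/a_2\right|\le C\,\frac{|\widehat a_1-a_1|+|\widehat a_2-a_2|}{|a_2|},$$
as one sees by distinguishing whether $|\widehat a_2-a_2|\le|a_2|/2$. Take $a_1=u_2-u_1$ and $a_2=\phi(u_2)-\phi(u_1)$. Then $|a_2|\ge c\gamma$ and $a_1/a_2=G'(y_1)+O(\gamma)$, so $\widehat\beta=G'(y_1)+O_2(\rho)$. Finally, since $|y_1-\phi(u_1)|\le C\gamma$,
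$$\widehat\alpha=z_0+u_1+G'(y_1)\big(y_1-\phi(u_1)\big)+O_2(\gamma\rho)=z_0+G(y_1)+O_2(\gamma\rho).\qquad\square$$

### 3.3. Selection of the triples and definition of $\widehat p_n$

Let $y_0$ be the smallest median of $\widehat v$ under Lebesgue measure, and put
$$\mathcal X_\pm=\{\pm(\widehat v-y_0)>2\sqrt r\},\qquad\mathcal X_0=\mathcal X\setminus(\mathcal X_+\cup\mathcal X_-),\qquad\sigma^2=\int_{\mathcal X_0}(\widehat v-y_0)^2\le4r .$$
We use two kinds of triples, both determined by the first sample.

* The *band triple* $\mathbf T(y,\pm)$ has levels $y_i=y\pm(i-1)\sqrt r$ and sets $E_i=\{|\widehat v-y_i|\le r^{3/4}\}$. Its statistics are denoted by $\widehat\alpha(y,\pm)$ and $\widehat\beta(y,\pm)$.
* A *candidate* is a triple with $N>0$, levels in $r\mathbb Z$, and sets $E_i=U_i\cap\{|\widehat v-y_i|\le r\}$, where each $U_i$ is a union of cells. Its *cost* is
$$|y_1-y_0|+\gamma+\frac1{\gamma^2}\left(r^2+\max_i\frac{\tau(E_i)}{n|E_i|}+\frac1{\sqrt N}\right).\tag{7}$$

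If $|\mathcal X_+|\ge r^{1/5}$, let $\widehat\beta_0=\widehat\beta(y_0,+)$. Failing this, if $|\mathcal X_-|\ge r^{1/5}$, let $\widehat\beta_0=\widehat\beta(y_0,-)$. Otherwise, let $\widehat\beta_0$ be the statistic $\widehat\beta$ of a candidate of least cost, with ties broken in a fixed order, or zero if there is no candidate. Our estimator is
$$\widehat p_n=\widetilde p-\int_{\mathcal X}\widetilde p,\qquad\widetilde p(x)=\begin{cases}\widehat\beta_0\,(\widehat v(x)-y_0)&\text{if }x\in\mathcal X_0,\\ \widehat\alpha(\widehat v(x),\mp)-\widehat\alpha(y_0,\pm)&\text{if }x\in\mathcal X_\pm.\end{cases}\tag{8}$$

The next two propositions show that the selected triples are good enough.

**Proposition 3**
Suppose that $\Omega_n$ occurs. Let $y\ge y_0+2\sqrt r$ satisfy $\pi(y):=|\{\widehat v\ge y\}|>0$. Then both bounds of Proposition 2 apply to $\mathbf T(y_0,+)$ and $\mathbf T(y,-)$, with $\gamma=\sqrt r$ and
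$$\gamma^2\rho^2\le C\left(r^2+\frac{r^{11/5}}{\pi(y)}\right).$$
The symmetric statement holds below $y_0$.

*Proof*
By (4), we may take $\theta=2r^{3/4}\le c_0\gamma$. Each of the six levels $y'$ lies in $[y_0,y]$. We bound from below the volume of $E=\{|\widehat v-y'|\le r^{3/4}\}$.

Let $\lambda=r^{4/5}h$. By (4), the values of $\widehat v$ at two points within distance $\sqrt d\,\lambda$ differ by at most $C\lambda^{s\wedge1}+Cr\sqrt{\log n}\le r^{3/4}$.

Suppose that $\widehat v(x)\ge y'\ge\widehat v(x')$, and cut the segment $[x,x']$ into $\lceil1/\lambda\rceil$ equal pieces. One piece has $\widehat v\ge y'$ at one end and $\widehat v\le y'$ at the other, so it lies in $E$. Such pairs $(x,x')$ have measure at least $\pi(y)/2$. Therefore
$$\frac{\lambda\,\pi(y)}4\le\int_0^1\int_{\mathcal X}\int_{\mathcal X}\mathbb 1_E\big((1-t)x+tx'\big)\,dx\,dx'\,dt\le2^d|E|.$$
For the last inequality, integrate first in $x$ when $t\le1/2$, and first in $x'$ otherwise.

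By (1), $\gamma^2N\ge c\,\pi(y)\,nhr^{9/5}\ge c\,\pi(y)\,r^{-11/5}$. The remaining terms $\gamma^4$ and $\theta^4/\gamma^2$ are $O(r^2)$. □

**Proposition 4**
There is a constant $K$ such that, on $\Omega_n$, if $|\mathcal X_+|,|\mathcal X_-|<r^{1/5}$ and $\sigma\ge Kr$, then some candidate has cost at most $Cr/\sigma$.

*Proof*
We choose $K\ge1$ last. None of the other constants depends on it.

*A level near which $v$ is flat.* Consider the dyadic cubes $B$ of side $H=2^{j_0}h$, where $j_0$ is a constant fixed below and $K\ge2^{j_0s}$. Then $H^s\le\sigma$.

By Lemma 1(2), if $\omega=\sup_B|v-y_0|\ge\sigma$, then $|v-y_0|\ge\omega/2$ on a fraction at least $c_1$ of $B$, where $c_1$ does not depend on $j_0$. By (4) and Chebyshev's inequality,
$$|\{|v-y_0|\ge C_1\sigma/2\}|\le2r^{1/5}+C/C_1^2\le c_1/2$$
for a large constant $C_1\ge1$. Hence the cubes $B$ on which $|v-y_0|\le C_1\sigma$ have total volume at least $1/2$.

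By Lemma 1(2) again, we can fix $j_0$ so that $v$ oscillates by at most $\sigma/30$ on every cell of these cubes. The pigeonhole principle gives $y$, with $|y-y_0|\le C_1\sigma$, such that
$$\text{the cells with }\sup_Q|v-y|<\sigma/12\text{ have total volume at least }c.\tag{9}$$

*A scale at which $v$ leaves this level.* Let $A=2(C_1+1)\sqrt r$ and $S=\|\min\{|\widehat v-y|,A\}\|_2$. Since $y_0$ is a median, $|y-y_0|\le\sqrt2S$. Since $|\widehat v-y|\le A$ on $\mathcal X_0$, we get $\sigma\le S+|y-y_0|\le(1+\sqrt2)S$. By (4), for $K$ large,
$$\int_0^A2a\,|\{|v-y|\ge a\}|\,da=\|\min\{|v-y|,A\}\|_2^2\ge\sigma^2/9 .$$
It follows that some $a\in[\sigma/4,A]$ satisfies
$$|\{|v-y|\ge a\}|\ge(\sigma/a)^3/200,\tag{10}$$
since otherwise the integral would be at most $(1/16+1/25)\sigma^2<\sigma^2/9$.

*Three boundaries.* For $i=1,2,3$, let $\mathcal A_i$ be the union of the cells with $\sup_Q|v-y|<ia/3$. By (9) and (10), Lemma 2 applies to $\mathcal A_i$ with $\pi=c(\sigma/a)^3$. As $\log(e/\pi)\le Ca/\sigma$, it yields $U_i$ with
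$$|U_i|\ge ch(\sigma/a)^3,\qquad\frac{\tau(U_i)}{n|U_i|}\le C\,\frac{r^2a}\sigma .\tag{11}$$

Let $Q$ be a cell of $U_i$. By continuity, its closure contains a point where $|v-y|=ia/3$. By Lemma 1(3), $\sup_Q|v-y|\le Ca$. By Lemma 1(2), we therefore have $\big||v-y|-ia/3\big|\le a/24$ on a fraction at least $c_2$ of $Q$.

By (3) and (11), the fraction of $U_i$ on which $|\widehat v-v|>a/24$ is at most $Cr^2/(a\sigma)\le C/K^2$. For $K$ large, this is at most $c_2/2$. Thus
$$\big||\widehat v-y|-ia/3\big|\le a/12$$
on a fraction at least $c_2/2$ of $U_i$.

These values of $\widehat v$ are covered by at most $Ca/r$ intervals of radius $r$ centered in $r\mathbb Z$. Hence some $y_i\in r\mathbb Z$, with $E_i=U_i\cap\{|\widehat v-y_i|\le r\}$, satisfies
$$\big||y_i-y|-ia/3\big|\le a/12+r,\qquad|E_i|\ge c\,\frac ra\,|U_i| .\tag{12}$$
For $K$ large we have $r\le a/48$, and then $a/8\le|y_i-y_j|\le2a$ for $i\ne j$. We have thus found a candidate, with $a/8\le\gamma\le2a$.

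*Its cost.* Since $\sigma\le2\sqrt r$, we have $|y_1-y_0|+\gamma\le C\sqrt r\le Cr/\sigma$. Also $r^2/\gamma^2\le Cr/\sigma$. Finally, (11), (12) and (1) give
$$\frac{\tau(E_i)}{\gamma^2n|E_i|}\le C\,\frac r\sigma,\qquad\gamma^4N\ge c\,nhr\sigma^3\ge c\,(\sigma/r)^3 .$$
Each term of (7) is therefore at most $Cr/\sigma$. □

### 3.4. Upper bound for the $MWISE$ of $\widehat p_n$

**Theorem 1**
For all $d\ge1$ and $s>0$, the estimator (8) satisfies
$$\sup_{\mathcal P}MWISE[\widehat p_n]\le C\left(n^{-2s/(4s+1)}+n^{-2s/(2s+d)}\right).$$

*Proof*
The estimator is bounded, so the complement of $\Omega_n$ contributes $O(1/n)$. Fix a first sample in $\Omega_n$, and put $\Delta=\widetilde p-G(\widehat v)+G(y_0)$. Centering is an orthogonal projection in $L^2(\mathcal X)$, and $\|G(\widehat v)-p\|_2\le Cr$ by (4). Since $f\le L$, it suffices to show that $\mathbb E_2\int\Delta^2\le Cr^2$.

On $\mathcal X_+$, the constant $z_0$ cancels in (8). Propositions 2 and 3, together with boundedness, give
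$$\mathbb E_2\Delta(x)^2\le Cr^2+C\min\left\{1,\frac{r^{11/5}}{\pi(\widehat v(x))}\right\}.$$
Since $|\{x:\pi(\widehat v(x))\le t\}|\le t$, the last term integrates to at most $Cr^{11/5}\log(1/r)\le Cr^2$. The same argument applies to $\mathcal X_-$.

On $\mathcal X_0$, we have $G(\widehat v)-G(y_0)=G'(y_0)(\widehat v-y_0)+O(r)$. Hence
$$\mathbb E_2\int_{\mathcal X_0}\Delta^2\le Cr^2+2\sigma^2\,\mathbb E_2\big(\widehat\beta_0-G'(y_0)\big)^2 .$$
We bound the last term by $Cr^2$ in three cases.

1. If $\sigma<Kr$, it is enough that $\widehat\beta_0$ is bounded.
2. If $|\mathcal X_+|$ or $|\mathcal X_-|$ is at least $r^{1/5}$, Proposition 3 with $y=y_0\pm2\sqrt r$ gives $\rho^2\le Cr$. We conclude by Proposition 2 and $\sigma^2\le4r$.
3. Otherwise, $\widehat\beta_0$ comes from a candidate. By (3), Proposition 2 applies to it with $\theta^2=C\big(r^2+\max_i\tau(E_i)/(n|E_i|)\big)$. As $G'$ is Lipschitz, the root mean square of $\widehat\beta_0-G'(y_0)$ is at most $C$ times the cost (7). By Proposition 4, this is at most $Cr/\sigma$. □

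### 3.5. Lower bound and critical dimension

Let $\mathcal P^*\subset\mathcal P$ consist of the models with uniform design, Gaussian errors of variance in $[1,2]$, and $\psi\ge1/4$ on the whole line.

**Theorem 2**
With infima taken over all estimators based on $n$ observations,
$$\inf_{\widehat p}\sup_{\mathcal P}MWISE[\widehat p\,]\ge c\left(n^{-2s/(4s+1)}+n^{-2s/(2s+d)}\right),$$
$$\inf_{\widehat p}\sup_{\mathcal P^*}MWISE[\widehat p\,]\ge c\left(\frac{n^{-2s/(4s+1)}}{\log^2n}+n^{-2s/(2s+d)}\right).$$

*Proof*
Take $f=1$ throughout. With $\psi=1$ and standard Gaussian errors, the minimax integrated squared error for $p$ is at least $cn^{-2s/(2s+d)}$ by [10]. The same holds for $p^\circ$, since the sample mean estimates $\int p$ with squared error $O(1/n)$.

Let $\zeta_0:\mathbb R\to[-1,1]$ be smooth and odd, with $\zeta_0=1$ on $[1,\infty)$. Put
$$H=n^{-1/(4s+1)},\qquad\zeta(x)=\zeta_0\big((x_1-1/2)/H\big),\qquad\eta=c_3H^s .$$
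For $\kappa\in[1,2]$, consider the model with $p=\kappa\eta\zeta$, $\varepsilon\sim\mathcal N(0,\kappa)$ and
$$\psi_\kappa(t)=\frac{\sqrt\kappa}2\exp\left(-\frac{(\kappa-1)t^2}{2\kappa}+\frac{(\kappa-1)\eta^2}2\right).$$
For $c_3$ small, this model belongs to $\mathcal P$ because $L\ge20$. Moreover, $p=p^\circ$.

Let $q_\kappa(t|x)$ be the sub-density of the observed response. Expanding the square gives
$$q_\kappa(t|x)=q_1(t|x)\big(1+D(x)\big),\qquad D=\exp\left(\frac{(\kappa-1)\eta^2(1-\zeta^2)}2\right)-1.\tag{13}$$
The non-response probability is $1/2$ for $\kappa=1$, and hence $(1-D(x))/2$ in general. As $D$ vanishes outside a layer of volume $2H$, the laws $P_\kappa$ of one observation satisfy
$$\chi^2(P_\kappa,P_1)=\int D^2\le C\eta^4H\le C/n .$$
The total variation distance between the samples therefore satisfies $1-TV\ge\frac12e^{-n\chi^2}\ge c$.

The two-point inequality [13, Chapter 2] bounds the maximal risk from below by $c(1-TV)$ times the squared distance between the targets. This squared distance is at least $(\kappa-1)^2\eta^2/2$. Taking $\kappa=2$ proves the first bound.

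For the second, take $\kappa=1+1/(8\log n)$ and replace $\psi_\kappa$ by $\max\{\psi_\kappa,1/4\}$. This changes the score only where $t^2>11\log n$, an event of probability at most $n^{-2}$. Hence $TV$ changes by at most $1/n$. Both models now belong to $\mathcal P^*$, and the same inequality applies. □

Theorems 1 and 2 together answer our question.

**Corollary 1**
The minimax $MWISE$ over $\mathcal P$ has the exact order
$$\begin{cases}n^{-2s/(4s+1)}&\text{if }d\le2s+1,\\ n^{-2s/(2s+d)}&\text{if }d\ge2s+1.\end{cases}$$
Over any class between $\mathcal P^*$ and $\mathcal P$, the rate $n^{-2s/(2s+d)}$ is attainable if and only if $d\ge2s+1$.

In $\mathcal P^*$, the variable $Y/\psi(T)$ has conditional mean $p(X)$ and bounded conditional variance. With a known score, the problem would thus be an ordinary regression. The loss below the critical dimension is caused by ignorance of the score, and persists when the score stays away from zero.

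**Remark 1**
Three features of the setting cannot simply be dropped.

* *Centering.* Let $g$ be standard Gaussian and $u\in\{0,1/2\}$. The two models with $p=u$ and $\psi(t)=\min\{g(t),g(t-1/2)\}/g(t-u)$ belong to $\mathcal P$ and generate the same data.
* *Connected support.* If $X$ is supported by two separated cubes, take $\zeta=1$ on one and $\zeta=-1$ on the other, with $\eta$ fixed. Then $D=0$ in (13), and $p^\circ$ is not identified.
* *Independent errors.* Let $T$ given $X=x$ have the law $w(x)\mathcal N(\kappa\eta,\kappa)+(1-w(x))\mathcal N(-\kappa\eta,\kappa)$, with $\eta$ fixed, $w$ smooth and non-constant, and score $\psi_\kappa$. By (13) with $\zeta=\pm1$, the observed law does not depend on $\kappa$. The regression function $\kappa\eta(2w-1)$ does.

**Remark 2**
There is no such critical dimension for the error at fixed points $x\ne x'$. In the proof of Theorem 2, take for $\zeta$ a rescaled bump equal to $1$ at $x$ and to $-1$ outside the ball of radius $H=n^{-1/(4s+d)}$ around $x$. Then $\chi^2\le C\eta^4H^d\le C/n$. The minimax mean squared error for $p(x)-p(x')$ is therefore at least $cn^{-2s/(4s+d)}$, which is slower than the complete-data rate for every $d$.

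## 4. Application to reaction time models

Reaction times are often described by the ex-Gaussian law. Its density is an exponential function multiplied by a normal distribution function, so its logarithm is smooth with a negative second derivative. After centering at the mode, it satisfies $(A_3)$ for some $L$. Assumption $(A_4)$ allows every trial outside the central interval to be deleted.

For the smoothness $s=2$ considered in [8], the critical dimension is five. The orders of the $MWISE$ compare as follows.

| Number of covariates | 1 | 2 | 3 | 4 | $d\ge5$ |
|---|---|---|---|---|---|
| Known score [8] | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/7}$ | $n^{-1/2}$ | $n^{-4/(d+4)}$ |
| Unknown score, minimax over $\mathcal P$ | $n^{-4/9}$ | $n^{-4/9}$ | $n^{-4/9}$ | $n^{-4/9}$ | $n^{-4/(d+4)}$ |

The handwriting study in [8] has four covariates. In that dimension, no method of estimating the score can restore the rate $n^{-1/2}$ uniformly, even over $\mathcal P^*$. This is a worst-case statement, driven by weak effects, and it does not assess that particular data set.

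## 5. Conclusion

Under $(A_1)$–$(A_4)$, an unknown response-dependent propensity score adds exactly a term of order $n^{-2s/(4s+1)}$ to the minimax $MWISE$ of the centered regression function. This term is the cost of learning one number, the local slope between the complete-case regression and the true one, from a thin layer of covariate values. It affects the rate only when $d<2s+1$.

The estimator uses $s$ and $L$ and searches a large finite family of sets. We make no claim of computational efficiency. Future work could seek an adaptive or recursive version, and determine the exact logarithmic factor over $\mathcal P^*$ below the critical dimension, which Theorems 1 and 2 leave open.

## References

1. L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.
2. C. Breunig, E. Mammen, and A. Simoni, *Nonparametric estimation in case of endogenous selection*, J. Econometrics, vol. 202, no. 2, pp. 268–285, 2018.
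3. M. Bücker, *The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes*, arXiv:2610.14695, 2026.
4. X. D'Haultfœuille, *A new instrumental method for dealing with endogenous selection*, J. Econometrics, vol. 154, pp. 1–15, 2010.
5. A. Kouridakis, A. Mehrotra, A. Kalavasis, and C. Caramanis, *Linear regression with unknown truncation beyond Gaussian features*, arXiv:2602.12534, 2026.
6. W. Miao, P. Ding, and Z. Geng, *Identifiability of normal and normal mixture models with nonignorable missing data*, J. Amer. Statist. Assoc., vol. 111, pp. 1673–1683, 2016.
7. C. Scott and R. D. Nowak, *Minimax-optimal classification with dyadic decision trees*, IEEE Trans. Inform. Theory, vol. 52, pp. 1335–1353, 2006.
8. S. Slama, Y. Slaoui, G. Le Du, and C. Perret, *Non-parametric multivariate kernel regression estimation to describe cognitive processes and mental representations*, Stat. Optim. Inf. Comput., vol. 10, pp. 1021–1043, 2022.
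9. Z. Song, *Minimax slope estimation and support recovery under weak Gaussian selection*, arXiv:2610.24749, 2026.
10. C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist., vol. 10, pp. 1040–1053, 1982.
11. G. Tang, R. J. A. Little, and T. E. Raghunathan, *Analysis of multivariate missing data with nonignorable nonresponse*, Biometrika, vol. 90, pp. 747–764, 2003.
12. Á. Timár, *Boundary-connectivity via graph theory*, Proc. Amer. Math. Soc., vol. 141, pp. 475–480, 2013.
13. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
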